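# Combining Topology with Continuous Time: From Undecidability to Second-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how undecidable the propositional spatio-temporal logic $\mathcal{PTL}\times\mathcal{S}4_u$ becomes when time is not discrete. Spatial variables range over arbitrary sets, and the finite state assumption is not imposed. Over the real flow of time, satisfiability is $\Sigma^2_1$-complete, both for arbitrary topological spaces and for each Euclidean space $\mathbb R^n$. In particular, some formula is satisfiable if and only if the continuum hypothesis holds. Over Dedekind complete flows and arbitrary spaces, the problem is many-one equivalent to satisfiability in full second-order logic. Over the rationals, or all linear orders, and arbitrary spaces it is $\Pi^0_1$-complete, which solves an open problem of Gabelaia, Kontchakov, Kurucz, Wolter and Zakharyaschev. The lower bounds use no temporal operator except 'always in the future.'

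## 1. Introduction

Taken separately, the standard logics of time and space cope well with the continuum. The temporal logic $\mathcal{PTL}$ is PSPACE-complete over the reals (Reynolds, 2010), as it is over the natural numbers, and the logic $\mathcal{S}4_u$ of topological spaces is PSPACE-complete too.

Gabelaia, Kontchakov, Kurucz, Wolter and Zakharyaschev (2005a) studied a hierarchy of combinations of these logics, the largest being $\mathcal{PTL}\times\mathcal{S}4_u$. They proved it undecidable over $\langle\mathbb N,<\rangle$, $\langle\mathbb Z,<\rangle$ and finite flows of time by encoding Post's correspondence problem. Their argument proceeds by induction along time, and their open problem 4 asks whether undecidability holds over dense flows and over arbitrary linear orders.

The closest related results concern products of Kripke frames. Reynolds and Zakharyaschev (2001) proved undecidability for products of linear frames. Gabelaia, Kurucz, Wolter and Zakharyaschev (2005b) did so for transitive frames of unbounded depth, with lower bounds reaching the first level of the analytical hierarchy. Their theorem gives undecidability over dense time for Aleksandrov spaces, which validate more formulas than arbitrary spaces do. Undecidability over the rationals and the reals is also known for small fragments of first-order temporal logic (Hampson & Kurucz, 2015; Rybakov & Shkatov, 2021). We know of no earlier lower bound above $\Sigma^1_1$ for satisfiability in $\mathcal{PTL}\times\mathcal{S}4_u$.

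*Our aim is to find the exact degree of undecidability of this logic over non-discrete time.* The answer depends sharply on the flow:

- over the rationals, or all linear orders, it is that of first-order logic;
- over the reals, it is that of existential third-order arithmetic, even in ordinary space-time $\mathbb R\times\mathbb R^3$;
- over Dedekind complete flows, it is that of full second-order logic.

Such degrees are known in other modal settings, for instance for consequence over Kripke frames (Thomason, 1975) and for HyperCTL* (Fortin, Kuijer, Totzke, & Zimmermann, 2021). The difficulty here is that space does not provide a second coordinate axis. A formula cannot force space to be linearly ordered, or a point to be unique. All that distant points are sure to agree on is a finite set of unary predicates of time, and the first-order theory of the real order with unary predicates is decidable (Burgess & Gurevich, 1985).

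We therefore store all data in time. Space is used only to evaluate quantifiers over moments and to compare the lengths of two strings of moments. Two familiar devices help, both found in the appendices of Gabelaia et al. (2005a): points that are marked at a single moment, and alternating colours that make the closure operator take strict steps. Cantor sets as a means of coding in the real order go back to Shelah (1975).

Section 2 defines the logic. Section 3 states the results and outlines their proofs, and Section 4 discusses them. Full proofs are in the appendices.

## 2. The Logic of Space and Time

The *terms* $\tau$ and *formulas* $\varphi$ of $\mathcal{PTL}\times\mathcal{S}4_u$ are given by

$$\begin{aligned}
\tau &::= p \mid \overline\tau \mid \tau_1\sqcap\tau_2 \mid \mathbf I\tau \mid \tau_1\,\mathcal U\,\tau_2 \mid \tau_1\,\mathcal S\,\tau_2,\\
\varphi &::= [\forall]\tau \mid \neg\varphi \mid \varphi_1\wedge\varphi_2 \mid \varphi_1\,\mathcal U\,\varphi_2 \mid \varphi_1\,\mathcal S\,\varphi_2 .
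\end{aligned}$$

A *topological temporal model* (*tt-model*) consists of a strict linear order $\mathfrak F=\langle W,<\rangle$, called the *flow of time*, a nonempty topological space, and a subset of that space for each variable $p$ and each moment $w\in W$.

At each moment, $\overline\tau$, $\tau_1\sqcap\tau_2$ and $\mathbf I\tau$ denote complement, intersection and interior. A point is in $\tau_1\,\mathcal U\,\tau_2$ at $w$ if it is in $\tau_2$ at some $w'>w$ and in $\tau_1$ throughout $(w,w')$. The operator $\mathcal S$ is the mirror image of $\mathcal U$. The formula $[\forall]\tau$ holds at $w$ if $\tau$ is then the whole space, and $\mathcal U$ and $\mathcal S$ have their usual strict meaning on formulas. A formula is *satisfied* in a model if it holds at some moment.

We write $\sqcup$, $\mathbf C$ and $\langle\exists\rangle$ for the duals of $\sqcap$, $\mathbf I$ and $[\forall]$, and $\tau_1\sqsubset\tau_2$ for $\overline{\tau_1}\sqcup\tau_2$. On both terms and formulas, $\Diamond_F$ ('at some later moment') is defined from $\mathcal U$, and $\Box_F$ is its dual. We put $\Diamond^+_F\tau=\tau\sqcup\Diamond_F\tau$. A *$\Box_F$-formula* uses no temporal operators except $\Box_F$ and $\Diamond_F$.

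An *Aleksandrov space* is one whose open sets are the upward closed sets of a quasi-order. A flow is *Dedekind complete* if every nonempty set of moments that is bounded above has a supremum.

A *$\Sigma^2_1$-formula* is a formula of second-order arithmetic preceded by existential quantifiers over relations on $\mathcal P(\omega)$. The class $\Sigma^2_1$ consists of the sets of numbers defined by such formulas. It contains the whole analytical hierarchy. All reductions below are computable many-one reductions.

## 3. Degrees of Undecidability

Each upper bound in this section holds for the full language, and each lower bound holds for $\Box_F$-formulas.

### 3.1 Dense and Arbitrary Flows of Time

We begin by answering the question of Gabelaia et al. (2005a).

**Theorem 3.1.** *Satisfiability in tt-models based on $\langle\mathbb Q,<\rangle$, on arbitrary dense flows, or on arbitrary flows of time is $\Pi^0_1$-complete.*

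The proof introduces our main tool. Some moments are called *ticks*, and some ticks are called *zero ticks*. The *height* of a tick measures the string of ticks leading from it to the next zero tick. Appendix B translates a fragment of first-order logic over time, with comparison of heights, into $\Box_F$-formulas. For Theorem 3.1, heights serve as counters (Appendix C.1).

### 3.2 The Real Flow of Time

**Theorem 3.2.** *Satisfiability in tt-models based on $\langle\mathbb R,<\rangle$ is $\Sigma^2_1$-complete. This holds for arbitrary topological spaces, for Aleksandrov spaces, and for the single space $\mathbb R^n$, for each $n\ge1$.*

Here strings of ticks spell finite words, and these words label a tree of nested intervals of time. By Dedekind completeness, every infinite word is then the address of some moment. An infinite word can encode a tuple of subsets of $\omega$, so unary predicates of time become arbitrary relations on $\mathcal P(\omega)$. The details are in Appendix C.3.

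**Corollary 3.3.** *There is a $\Box_F$-formula such that, provably in ZFC, it is satisfiable over $\langle\mathbb R,<\rangle$, in any of the senses of Theorem 3.2, iff the continuum hypothesis holds.*

For Kripke frames the universal modality can be removed.

**Corollary 3.4.** *Satisfiability of bimodal formulas in the product frames $\langle\mathbb R,<\rangle\times\mathfrak G$, where $\mathfrak G$ ranges over quasi-orders, is $\Sigma^2_1$-complete.*

### 3.3 Dedekind Complete Flows of Time

The formulas that compare heights also work for transfinite heights. In a long enough flow, completeness therefore yields the power set of any given cardinal (Appendix C.4).

**Theorem 3.5.** *Satisfiability in tt-models based on Dedekind complete flows of time and arbitrary topological spaces is many-one equivalent to satisfiability in second-order logic with the standard semantics.*

Consequently, this problem is not definable in arithmetic of any finite order (see Väänänen, 2001).

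## 4. Conclusion

Table 1 collects the results.

| flows of time | spaces | satisfiability |
|---|---|---|
| $\mathbb Q$, dense or arbitrary | arbitrary | $\Pi^0_1$-complete (Thm. 3.1) |
| $\mathbb R$ | arbitrary, Aleksandrov or $\mathbb R^n$ | $\Sigma^2_1$-complete (Thm. 3.2) |
| Dedekind complete | arbitrary | equivalent to second-order logic (Thm. 3.5) |

Table 1: Satisfiability for $\mathcal{PTL}\times\mathcal{S}4_u$ and for its $\Box_F$-fragment.

Two comments put the table in context.

1. Over $\langle\mathbb N,<\rangle$ satisfiability is in $\Sigma^1_1$ (Appendix A). Real time is thus strictly harder than both discrete and rational time, although $\mathcal{PTL}$ has the same complexity over all three.
2. Gabelaia et al. (2005a) also consider the *finite state assumption*, under which each term takes finitely many values. By their Proposition 3.4, finite spaces then suffice. Over a fixed finite space the logic reduces to $\mathcal{PTL}$, so satisfiability over $\mathbb R$ becomes recursively enumerable. Theorem 3.2 therefore fails under this assumption.

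Our Euclidean models use sets that need not be regular closed, or even Borel. We leave two problems open.

1. What is the complexity over $\mathbb R\times\mathbb R^n$ when moving objects must be Borel sets?
2. Does Theorem 3.2 hold for $\mathcal{PTL}\times\mathcal{RC}^{max}$, the largest fragment considered by Gabelaia et al. (2005a) that is built on regular closed sets?

## Appendix A. Upper Bounds

Consider three-sorted first-order structures whose sorts are moments, points and basic open sets. They carry an order on moments, a membership relation, and a relation between moments and points for each spatial variable.

Given $\varphi$, we can compute a sentence $\chi_\varphi$ saying that the order is linear, that the basic sets form a base of a topology, and that $\varphi$ holds at some moment. The only clause needing comment is the one for $\mathbf I\tau$: a point is in $\mathbf I\tau$ iff some basic set contains the point and is included in $\tau$. Then $\varphi$ is satisfiable over $\mathfrak F$ iff $\chi_\varphi$ has a model whose order is $\mathfrak F$.

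**Proof of Theorems 3.1, 3.2 and 3.5, upper bounds.** For arbitrary or dense flows we have a reduction to first-order satisfiability, which is in $\Pi^0_1$. For $\mathbb Q$, add the axioms of dense orders without endpoints and pass to a countable model. For Dedekind complete flows, add the second-order completeness axiom.

If $\chi_\varphi$ has a model with order $\langle\mathbb R,<\rangle$, take an elementary substructure of size continuum that contains all moments. It can be coded by finitely many relations on $\mathbb R$, and the existence of such relations is a $\Sigma^2_1$ condition. Over $\langle\mathbb N,<\rangle$ the same argument gives $\Sigma^1_1$.

For Aleksandrov spaces and product frames, replace the third sort with a quasi-order on points. For $\mathbb R^n$, quantify existentially over the values of the variables, which are subsets of $\mathbb R\times\mathbb R^n$. The truth conditions then quantify only over reals. ❑

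## Appendix B. From First-Order Rules to Spatio-Temporal Formulas

### B.1 Timelines and Rules

A *timeline* is a strict linear order with finitely many unary predicates. These include a nonempty set $T$ of *ticks* and a set $Z\subseteq T$ of *zero ticks*. The *block* of a tick $s$ is

$$\mathit{Bl}(s)=\{t\in T \mid t\ge s \text{ and } [s,t)\cap Z=\emptyset\}.$$

If $t\in\mathit{Bl}(s)$, then $\mathit{Bl}(t)$ is the final segment of $\mathit{Bl}(s)$ starting at $t$. If a block contains a zero tick, that tick is its last element.

Suppose that $\mathit{Bl}(s)$ contains a zero tick and has no infinite ascending sequence. Then the *height* of $s$ is the ordinal

$$|s|=\sup\{\,|t|+1 \mid t\in\mathit{Bl}(s),\ t>s\,\}.$$

In this case heights decrease along the block, and for each $\eta\le|s|$ the block has exactly one tick of height $\eta$, denoted $s[\eta]$. In all other cases we put $|s|=\infty$, which exceeds every ordinal. A timeline is *ranked* if no tick has height $\infty$. We write $s\preceq t$ for $|s|\le|t|$.

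A *tick formula* is a first-order formula over $<$, $=$, $\preceq$ and the unary predicates, with all variables ranging over ticks. It is *positive* if $\preceq$ occurs only positively. On ranked timelines,

$$\neg(s\preceq t)\quad\text{iff}\quad \exists s'\,\big(s'\in\mathit{Bl}(s)\wedge s<s'\wedge t\preceq s'\big). \tag{1}$$

Membership in a block is definable without $\preceq$. So every tick formula can be effectively rewritten as a positive one that is equivalent to it on ranked timelines.

A *rule* is a sentence of the form

$$\forall v_0\,\Big(\alpha(v_0)\to\exists v_1\exists v_2\,\big(\beta(v_0,v_1,v_2)\wedge Q_1s_1\dots Q_qs_q\,\gamma\big)\Big).$$

The $v_j$ range over all moments and the $s_i$ over ticks. We require that, for some $h$ with $1\le h\le q$:

- $Q_1,\dots,Q_h$ are universal;
- $\alpha$ is a Boolean combination of atoms $P(v_0)$, and $\beta$ is quantifier-free and does not contain $\preceq$;
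- $\gamma$ is built with $\wedge$ and $\vee$ from atoms $s_i\preceq s_j$ with $i\ne j$, and from literals not containing $\preceq$;
- the $v_j$ occur in $\gamma$ only in comparisons, by $<$ or $=$, with $s_1,\dots,s_h$.

The last restriction is what will allow us to build Euclidean models. Since $T\neq\emptyset$, every positive tick sentence is equivalent to a rule: put it in prenex form and add dummy quantifiers.

### B.2 The Translation

Let $\Gamma$ be a finite set of rules. We define a $\Box_F$-formula $\varphi_\Gamma$ as the conjunction of (2)–(14) below. It is to be evaluated at a moment $w_0$, and it describes a timeline on $L=\{w\mid w>w_0\}$. We abbreviate $\Box_F[\forall](\tau_1\sqsubset\tau_2)$ to $\tau_1\sqsubseteq\tau_2$.

Three kinds of spatial variable are used. First, each *predicate* $P$ of $\Gamma$ is treated as a spatial variable, with the conjuncts

$$\Box_F\big([\forall]P\vee[\forall]\overline P\big),\qquad \Diamond_F[\forall]T,\qquad Z\sqsubseteq T. \tag{2}$$

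These make $L$ a timeline, in which $P(a)$ holds iff $P$ is the whole space at $a$.

Second, for each *rigid variable* $c$ we include

$$[\forall](c\sqsubset\Box_Fc)\wedge[\forall](\overline c\sqsubset\Box_F\overline c). \tag{3}$$

Thus $c$ denotes the same set at $w_0$ and at all later moments.

Third, for each *pointer* $u$ we include

$$[\forall]\Diamond_Fu\ \wedge\ (u\sqsubseteq\Box_F\overline u). \tag{4}$$

Thus each point $x$ belongs to $u$ at exactly one moment of $L$, which we denote by $x(u)$. At a moment $a\in L$, the point $x$ is in $\Diamond_Fu$ iff $a<x(u)$.

Each rule gets its own rigid variables and pointers, so we fix one rule. Its first-order variables serve as pointers, and $c_0,\dots,c_q$ are rigid variables. For each atom $s_i\preceq s_j$ of $\gamma$ we take a further pointer $m_{ij}$ and rigid variables $e^0_{ij}$ and $e^1_{ij}$, and put $e_{ij}=e^0_{ij}\sqcup e^1_{ij}$.

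Translate quantifier-free formulas into terms by

$$\begin{aligned}
P(u)^*&=\Diamond_F(u\sqcap P), & (u=u')^*&=\Diamond_F(u\sqcap u'),\\
(u<u')^*&=\Diamond_F(u\sqcap\Diamond_Fu'), & (s_i\preceq s_j)^*&=e_{ij},
\end{aligned}$$

commuting with the Booleans. If $\theta$ does not contain $\preceq$, then $x$ is in $\theta^*$ at $w_0$ iff $\theta$ holds under the assignment $u\mapsto x(u)$.

*Comparison of heights.* For each atom $s_i\preceq s_j$, write $l,r,m,e,e^d$ for $s_i,s_j,m_{ij},e_{ij},e^d_{ij}$. We include, for $d=0,1$,

$$[\forall]\big(e\sqsubset(T(l)\wedge T(r)\wedge Z(m)\wedge l\le m)^*\big), \tag{5}$$

$$e\sqcap Z\sqcap\Diamond_Fm\ \sqsubseteq\ \Diamond_Fl, \tag{6}$$

$$e^d\sqcap T\sqcap\overline{\Diamond^+_Fl}\sqcap\Diamond^+_Fm\ \sqsubseteq\ \mathbf C(e^{1-d}\sqcap l), \tag{7}$$

$$e^d\sqcap r\ \sqsubseteq\ \mathbf I(e^{1-d}\sqsubset\Diamond_Fr), \tag{8}$$

$$e\sqcap Z\sqcap\overline{\Diamond_Fr}\ \sqsubseteq\ \mathbf I(e\sqsubset\overline{\Diamond_Fr}). \tag{9}$$

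*Quantifiers.* Let $\alpha^\circ$ be the term obtained from $\alpha$ by replacing each $P(v_0)$ with $P$. For $1\le i\le q$, let

$$\delta_i=\mathbf C\big(c_i\sqcap\mathbf I(c_q\sqsubset s_i)\big).$$

We include

$$\Box_F\big([\forall]\alpha^\circ\to\langle\exists\rangle(c_0\sqcap v_0)\big), \tag{10}$$

$$[\forall](c_0\sqsubset\beta^*)\wedge[\forall](c_q\sqsubset\gamma^*), \tag{11}$$

$$[\forall]\big(c_{i-1}\sqsubset\Box_F(T\sqsubset\delta_i)\big)\quad\text{if }Q_i=\forall, \tag{12}$$

$$[\forall]\big(c_{i-1}\sqsubset\Diamond_F(T\sqcap\delta_i)\big)\quad\text{if }Q_i=\exists, \tag{13}$$

$$c_0\sqcap T\sqcap\lambda\ \sqsubseteq\ \mathbf I(c_q\sqsubset\lambda), \tag{14}$$

where $\lambda$ ranges over the terms $v_j$ and $\Diamond_Fv_j$, for $j=0,1,2$, and their complements.

### B.3 From Models to Timelines

In this subsection, $\varphi_\Gamma$ holds at $w_0$ in a tt-model with an arbitrary flow and an arbitrary space.

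**Lemma B.1.** *If $x\in e$, then $|x(l)|\le|x(r)|$.*

**Proof.** Put $s=x(l)$ and $t=x(r)$. By (5), both are ticks. By (5) and (6), $x(m)$ is the first zero tick at or after $s$. Hence $\mathit{Bl}(s)=T\cap[s,x(m)]$.

There is nothing to prove if $|t|=\infty$. Otherwise we use induction on $|t|$. Let $x\in e^d$. Apply (8) at moment $t$ and (9) at moment $t[0]$, and intersect the two open sets obtained. This gives an open $N\ni x$ such that every $y\in N\cap e^{1-d}$ satisfies $t<y(r)\le t[0]$. Since $y(r)$ is a tick, we have $|y(r)|<|t|$.

Let $s'\in\mathit{Bl}(s)$ and $s'>s$. By (7) at moment $s'$, some $y\in N\cap e^{1-d}$ has $y(l)=s'$. The induction hypothesis gives $|s'|\le|y(r)|<|t|$.

It follows that $\mathit{Bl}(s)$ has no infinite ascending sequence, because a tail of one would lie in the block of such an $s'$. So $|s|$ is an ordinal, and $|s|\le|t|$ by the definition of height. ❑

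**Lemma B.2.** *The timeline on $L$ satisfies $\Gamma$.*

**Proof.** Fix a rule and a moment $a_0\in L$ satisfying $\alpha$. By (10), some $x\in c_0$ has $x(v_0)=a_0$. Put $a_1=x(v_1)$ and $a_2=x(v_2)$. Then $\beta(a_0,a_1,a_2)$ holds by (11).

Fix arbitrary ticks $b_1,\dots,b_h$. By (14), applied at these finitely many moments, there is an open $N_0\ni x$ with the following property:

$(*)$ if $y\in N_0\cap c_q$, $j\le2$ and $i\le h$, then $y(v_j)$ and $a_j$ stand in the same order relation ($<$, $=$ or $>$) to $b_i$.

Call a tuple of ticks $(t_1,\dots,t_i)$ *supported* if there is an open $N\subseteq N_0$ that meets $c_i$ and such that

$$y(s_1)=t_1,\ \dots,\ y(s_i)=t_i\qquad\text{for all }y\in N\cap c_q.$$

The empty tuple is supported by $N_0$.

Suppose that $N$ supports $(t_1,\dots,t_{i-1})$, and take $x'\in N\cap c_{i-1}$. If $x'$ is in $\delta_i$ at a tick $t$, then the intersection of $N$ with the value of $\mathbf I(c_q\sqsubset s_i)$ at $t$ supports $(t_1,\dots,t_{i-1},t)$. By (12) and (13), this happens for every tick $t$ if $Q_i=\forall$, and for some tick $t$ if $Q_i=\exists$. Consequently,

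$$Q_{h+1}b_{h+1}\dots Q_qb_q\quad (b_1,\dots,b_q)\text{ is supported}.$$

It remains to show that $\gamma$ holds at $(a_0,a_1,a_2,b_1,\dots,b_q)$ for each such supported tuple. Let $N$ support it, and take $y\in N\cap c_q$. By (11), $y$ is in $\gamma^*$ at $w_0$. Since $\preceq$ occurs only positively, Lemma B.1 shows that $\gamma$ holds under $u\mapsto y(u)$. We have $y(s_i)=b_i$ for all $i$. By $(*)$ and the last restriction on rules, replacing each $y(v_j)$ with $a_j$ changes the truth value of no atom of $\gamma$. ❑

### B.4 From Timelines to Models

**Lemma B.3.** *Let $w_0$ be a moment of a flow $\mathfrak F$. If a ranked timeline on $\{w\mid w>w_0\}$ satisfies $\Gamma$, then $\varphi_\Gamma$ holds at $w_0$ in a tt-model based on $\mathfrak F$ and an Aleksandrov space.*

**Proof.** Fix a rule. For each $a_0$ satisfying $\alpha$, choose witnesses $a_1,a_2$. Let $S$ be the set of resulting triples $\vec a$.

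For each $\vec a\in S$ we build a tree $D_{\vec a}$ with its root at the bottom. Its *main nodes* are the tuples $(\vec a,b_1,\dots,b_i)$, where $0\le i\le q$ and the $b_j$ are ticks, such that

$$Q_{j+1}s_{j+1}\dots Q_qs_q\,\gamma\quad\text{holds at }(\vec a,b_1,\dots,b_j)\quad\text{for all }j\le i.$$

They are ordered by extension. Such a node belongs to $c_i$. Its pointers $v_0,v_1,v_2$ have the values $\vec a$, and its pointers $s_1,\dots,s_i$ have the values $b_1,\dots,b_i$.

Now consider each main node $y=(\vec a,b_1,\dots,b_q)$ and each atom $s_i\preceq s_j$ of $\gamma$ with $|b_i|\le|b_j|$. Put $y$ into $e^0_{ij}$, and let $y(m_{ij})=b_i[0]$. Attach above $y$ a fresh copy of the set of nonempty finite sequences of ordinals $(\eta_1,\dots,\eta_k)$ with

$$|b_i|>\eta_1>\dots>\eta_k,$$

ordered by extension. Such a sequence belongs to $e^{k\bmod 2}_{ij}$ and has the pointers

$$s_i\mapsto b_i[\eta_k],\qquad s_j\mapsto b_j[\eta_k],\qquad m_{ij}\mapsto b_i[0].$$

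The space is the disjoint union of all these trees, for all rules, together with one extra point to ensure that it is nonempty. Its open sets are the upward closed ones. Rigid variables contain only the nodes specified, and all unspecified pointers take some fixed tick as their value. A predicate denotes the whole space at the moments where it holds, and the empty set otherwise.

Conjuncts (2)–(6), (10) and (11) hold by construction. For (7)–(9), let $x\in e^d_{ij}$ be a main node $y$ as above or one of the sequences attached to it.

- Each tick in $(x(s_i),b_i[0]]$ equals $b_i[\eta]$ for some $\eta<|x(s_i)|$. The child of $x$ obtained by appending $\eta$ witnesses (7).
- Each point of $e^{1-d}_{ij}$ above $x$ is a proper descendant of $x$. Its pointer $s_j$ lies in $\mathit{Bl}(b_j)$ and has smaller height than $x(s_j)$, so it is later. This gives (8).
- A zero tick at or after $x(s_j)$ is at or after $b_j[0]$. No point of $e_{ij}$ above $x$ has its pointer $s_j$ later than $b_j[0]$. This gives (9).

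A main node in $c_{i-1}$ has a child for every tick $b$ if $Q_i=\forall$, and for some tick $b$ if $Q_i=\exists$. All points of $c_q$ at or above that child have $s_i\mapsto b$. This gives (12) and (13). Finally, all main nodes of $D_{\vec a}$ agree on the $v_j$, which gives (14). ❑

The space just built may have uncountably many disjoint open sets. To reach $\mathbb R^n$, we let the roots share countably many trees.

**Lemma B.4.** *In Lemma B.3, suppose also that $\mathfrak F=\langle\mathbb R,<\rangle$ and that $T$ is countable. Then $\varphi_\Gamma$ holds at $w_0$ in a tt-model based on $\mathfrak F$ and a $T_0$-space with a countable base.*

**Proof.** Each $D_{\vec a}$ is now countable. For a fixed rule, let $\mathcal A$ be the Boolean algebra of subsets of $S$ generated by

$$\{\vec a\mid a_j<b\}\quad\text{and}\quad\{\vec a\mid a_j=b\},\qquad j\le2,\ b\in T\cup\mathbb Q.$$

It is countable and separates the elements of $S$. Choose a countable $S'\subseteq S$ that meets every nonempty member of $\mathcal A$. For each $\vec a\notin S'$, delete all of $D_{\vec a}$ except its root.

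Take as basic open sets:

- the set of nodes at or above $y$, for each remaining non-root node $y$;
- the set $N_X$ of all remaining nodes of the trees $D_{\vec a}$ with $\vec a\in X$, for each $X\in\mathcal A$.

These countably many sets cover the remaining nodes, and a nonempty intersection of two of them is again one of them. They form a base of a $T_0$ topology. Take the topological sum over all rules, together with the extra point, and keep the valuation.

No root has been deleted, and every remaining non-root node keeps its least neighbourhood. Roots belong to no rigid variable except $c_0$. So only (12) for $i=1$, and (14), need to be checked again.

Each neighbourhood $N_X$ of a root contains a whole tree $D_{\vec a}$ with $\vec a\in X\cap S'$. As $Q_1=\forall$, this tree contains $(\vec a,b)$ for every tick $b$. This gives (12).

For (14), take a root $\vec a$ and a tick $b$. The set $X$ of triples whose entries are ordered relative to $b$ as those of $\vec a$ are belongs to $\mathcal A$, and $N_X$ is the required neighbourhood. ❑

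Given a $\Box_F$-formula $\varphi$ and a fresh variable $z$, replace each $\mathbf I\tau$ in $\varphi$ with $\mathbf I(z\sqsubset\tau)$ and each $[\forall]\tau$ with $[\forall](z\sqsubset\tau)$. Add the conjunct $\langle\exists\rangle z$ and the instance of (3) for $z$. Denote the result by $\varphi^z$.

**Lemma B.5.** (i) *The formula $\varphi^z$ is satisfiable over $\mathfrak F$ in a space iff $\varphi$ is satisfiable over $\mathfrak F$ in some nonempty subspace of it.*

(ii) *If $\varphi$ is satisfiable over $\mathfrak F$ in a $T_0$-space with a countable base, then $\varphi^z$ is satisfiable over $\mathfrak F$ in $\mathbb R^n$, for every $n\ge1$.*

**Proof.** (i) If $Y$ is a subspace of $U$, the interior of $X\cap Y$ in $Y$ is the intersection of $Y$ with the interior of $(U-Y)\cup X$ in $U$. The claim follows by induction on terms and formulas, with $z$ denoting $Y$.

(ii) We use a construction of Ponomarev (1960). Let $O_0,O_1,\dots$ list the basic open sets. Let $Y\subseteq\mathbb N^{\mathbb N}$ consist of those $f$ for which $\{O_{f(i)}\mid i\in\mathbb N\}$ is a neighbourhood base at some point $\pi(f)$. This point is unique by the $T_0$ property, and $\pi$ is surjective.

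If $\pi(f)$ lies in an open set $O$, then $O_{f(i)}\subseteq O$ for some $i$, and $\pi(g)\in O$ for every $g\in Y$ with $g(i)=f(i)$. So $\pi$ is continuous. The image of the set of all $f\in Y$ beginning with $i_1,\dots,i_k$ is $O_{i_1}\cap\dots\cap O_{i_k}$. So $\pi$ is open.

Hence $\pi^{-1}$ commutes with interior, as well as with complements and arbitrary unions and intersections. Pulling the valuation back along $\pi$ satisfies $\varphi$ in $Y$. Finally, $\mathbb N^{\mathbb N}$ is homeomorphic to the irrationals, so $Y$ embeds in $\mathbb R^n$, and (i) applies. ❑

## Appendix C. Lower Bounds

### C.1 Counter Machines

**Proof of Theorem 3.1, lower bound.** It is $\Pi^0_1$-hard to decide whether a deterministic two-counter machine $M$, started with empty counters, runs forever (Minsky, 1967).

Take a predicate $S_i$ for each state $i$. A pair of ticks $(s,t)$ is an *$i$-record* if $S_i(s)$ holds, $\mathit{Bl}(s)$ contains a zero tick, and $t$ is the next tick after that zero tick. If both heights are finite, the record represents the configuration $(i,|s|,|t|)$.

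Counter operations are expressed by positive tick formulas:

- $|u|=0$ by $Z(u)$, and $|u|\neq0$ by $\neg Z(u)$;
- $|u'|=|u|$ by $u\preceq u'\wedge u'\preceq u$;
- $|u'|=|u|+1$ by saying that $u'\notin Z$ and that $u'$ has a next tick $u''$ with $|u''|=|u|$.

The last two have their intended meaning in any timeline, provided that at least one of $u,u'$ has finite height.

Let $\Gamma_M$ say that some record represents the initial configuration, that no tick carries the halting state, and that, for every non-halting state $i$ and every $i$-record, there is a record obtained from it by executing instruction $i$. These are positive tick sentences.

In a timeline satisfying $\Gamma_M$, every configuration of the computation is represented, by induction on its position. So $M$ does not halt. Conversely, suppose that $M$ does not halt. Write its configurations one after another on the positive integers, each as two finite blocks, with the state marked at the first tick. This gives a ranked timeline on the positive rationals that satisfies $\Gamma_M$.

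By Lemmas B.2 and B.3, $\varphi_{\Gamma_M}$ is satisfiable over $\mathbb Q$ if $M$ runs forever, and over no flow otherwise. ❑

### C.2 Power Sets as Sets of Words

Let $\Psi$ be a first-order sentence in a signature consisting of $\subseteq$ and further relation symbols. Equality is regarded as defined by $\subseteq$. For an ordinal $\kappa>0$, call $\Psi$ *$\kappa$-satisfiable* if it holds in some expansion of $\langle\mathcal P(\kappa),\subseteq\rangle$. The next lemma is standard (cf. Hintikka, 1955).

**Lemma C.1.** (i) *From a $\Sigma^2_1$-sentence one can compute a $\Psi$ that is $\omega$-satisfiable iff the sentence is true.*

(ii) *From a second-order sentence one can compute a $\Psi$ that is $\kappa$-satisfiable for some $\kappa$ iff the sentence has a model.*

**Proof.** Singletons are definable from $\subseteq$. So $\Psi$ can quantify over both elements and subsets of $\kappa$.

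For (i), take relation symbols for zero, successor, addition and multiplication on singletons, and state the second-order Peano axioms, which are categorical. Further relation symbols stand for the existentially quantified third-order variables.

For (ii), take relation symbols for a nonempty domain of singletons, for the symbols of the sentence, and for an injective pairing function on singletons. The pairing function turns quantifiers over relations on the domain into quantifiers over subsets of $\kappa$. Every model of the sentence arises in this way for any large enough infinite $\kappa$. ❑

Fix $\Psi$, written with $\neg$, $\wedge$, $\exists$ and the variables $X_1,\dots,X_k$, where $k$ also bounds all arities. Let $\Delta=\{0,1\}^{k+1}$, with letters $\sigma=(\sigma_0,\dots,\sigma_k)$. A word $\xi\in\Delta^\kappa$ is the same thing as a tuple $(\xi_0,\dots,\xi_k)$ of subsets of $\kappa$. The component $\xi_0$ is a spare one, needed in C.3. For $H\subseteq\Delta\times\Delta$ and words of equal length, $\xi H\xi'$ means that their letters are related by $H$ at every position.

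Take a unary predicate $A_\psi$ for each subformula $\psi$ of $\Psi$, and a unary predicate $A_R$ for each relation symbol $R$ other than $\subseteq$. The *requirements* of $\Psi$ are the following pairs $(H,\beta)$.

| subformula $\psi$ | $\sigma H\sigma'$ iff | $\beta(v_0,v_1)$ |
|---|---|---|
| $R(X_{i_1},\dots,X_{i_p})$ | $\sigma'=(\sigma_0,\sigma_{i_1},\dots,\sigma_{i_p},0,\dots,0)$ | $A_\psi(v_0)\leftrightarrow A_R(v_1)$ |
| $X_i\subseteq X_j$ | $\sigma'$ is $\sigma$ with $\sigma_i$ replaced by $\min(\sigma_i,\sigma_j)$ | $A_\psi(v_0)\leftrightarrow v_0=v_1$ |
| $\neg\chi$ | $\sigma'=\sigma$ | $A_\psi(v_0)\leftrightarrow\neg A_\chi(v_0)$ |
| $\chi\wedge\chi'$ | $\sigma'=\sigma$ | $A_\psi(v_0)\leftrightarrow (A_\chi(v_0)\wedge A_{\chi'}(v_0))$ |
| $\exists X_i\,\chi$ | $\sigma'$ agrees with $\sigma$ outside coordinate $i$ | $A_\psi(v_0)\to A_\chi(v_1)$ |
| $\exists X_i\,\chi$ | $\sigma'$ is $\sigma$ with $\sigma_i$ replaced by $0$ | $(A_\psi(v_0)\leftrightarrow A_\psi(v_1))\wedge(A_\chi(v_0)\to A_\psi(v_0))$ |
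| $\Psi$ itself, in addition | $\sigma'=\sigma$ | $A_\Psi(v_0)$ |

Every such $H$ preserves $\sigma_0$. A set $\Omega\subseteq\Delta^\kappa$, with the predicates interpreted on it, *meets the requirements* if, for each requirement $(H,\beta)$ and each $\xi\in\Omega$, there is $\xi'\in\Omega$ with $\xi H\xi'$ and $\beta(\xi,\xi')$. For $E\subseteq\kappa$, put $\Omega_E=\{\xi\in\Delta^\kappa\mid\xi_0=E\}$.

**Lemma C.2.** (i) *If $\Psi$ is $\kappa$-satisfiable, then $\Delta^\kappa$ meets the requirements under some interpretation.*

(ii) *If some $\Omega_E$ meets the requirements under some interpretation, then $\Psi$ is $\kappa$-satisfiable.*

**Proof.** (i) Let $A_\psi(\xi)$ hold iff $\psi$ is true of $\xi_1,\dots,\xi_k$, and let $A_R(\xi)$ hold iff $R(\xi_1,\dots,\xi_p)$. Each row of the table is then satisfied.

(ii) Let $R(Y_1,\dots,Y_p)$ hold iff $A_R$ holds of the word $(E,Y_1,\dots,Y_p,\emptyset,\dots,\emptyset)$. We show by induction that, for $\xi\in\Omega_E$, we have $A_\psi(\xi)$ iff $\psi$ is true of $\xi_1,\dots,\xi_k$. The first four rows give the atomic and Boolean cases.

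Let $\psi=\exists X_i\,\chi$. If $A_\psi(\xi)$, the fifth row provides a witness. Conversely, suppose that $\chi$ is true of some $\xi'$ that agrees with $\xi$ outside component $i$. Then $A_\chi(\xi')$, and so $A_\psi(\xi')$ by the sixth row. The words $\xi$ and $\xi'$ coincide once component $i$ is emptied, so the same row gives $A_\psi(\xi)$.

By the last row, $\Psi$ is true. ❑

To write words on a timeline, take predicates $P_0,\dots,P_k$. Their truth values assign a letter of $\Delta$ to each tick. In a ranked timeline, let $\mathit{word}(s)$ be the word of length $|s|$ whose letter at position $\eta<|s|$ is the letter of $s[\eta]$.

The positions of this word are the ticks of $\mathit{Bl}(s)-\{s\}$, and positions in different words can be compared by $\preceq$. Hence tick formulas express equality of words, the relations $H$, extension by a given letter, the lexicographic order, and overwriting a word with a given letter from some position on.

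### C.3 The Real Line

**Proof of Theorem 3.2, lower bound.** We define a set $\Gamma$ of rules for timelines on a ray $(w_0,\infty)$, using two more predicates, $K$ and $B$. The first three conditions do not involve $\preceq$.

**(r1)** Every block contains a zero tick.

**(r2)** Every accumulation point of $T$ is in $K$:
$$\forall v_0\,\big(\neg K(v_0)\to\exists v_1\exists v_2\,(v_1<v_0<v_2\wedge\forall s\,(v_1<s<v_2\to s=v_0))\big).$$

**(r3)** No moment of $K$ lies within the span of a block:
$$\forall v_0\,\big(K(v_0)\to\forall s\,\forall t\,(s\le v_0\le t\to t\notin\mathit{Bl}(s))\big).$$

Suppose that these hold, and let $t$ be the zero tick of $\mathit{Bl}(s)$. By (r3) and (r2), the compact interval $[s,t]$ contains no accumulation point of $T$. So every block is finite, and the timeline is ranked. In the remaining conditions we may therefore use arbitrary tick formulas, rewritten by means of (1).

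For a finite word $\nu$, a *$\nu$-pair* is a pair of ticks $s<t$ in $B$ with $\mathit{word}(s)=\mathit{word}(t)=\nu$. Its *interval* is $[s,t]$, and its *height* is the length of $\nu$.

**(r4)** There is a pair for the empty word $\varepsilon$. For every $\nu$-pair $(s,t)$ and every letter $\sigma$, there is a $\nu\sigma$-pair $(s',t')$ with $s<s'<t'<t$. Distinct pairs of the same height have different words and disjoint intervals.

By this tick sentence, each $\nu$ has exactly one pair. Denote its interval by $J_\nu$.

**(r5)** Each $v_0\in K$ lies in $J_\varepsilon$. For every $\nu$, if $v_0$ lies in $J_\nu$, then it lies in some $J_{\nu\sigma}$.

**(r6)** For each requirement $(H,\beta)$ and each $v_0\in K$, there is $v_1\in K$ such that $\beta(v_0,v_1)$ holds and, for all $\nu,\nu'$ of equal length with $v_0\in J_\nu$ and $v_1\in J_{\nu'}$, we have $\nu H\nu'$.

Conditions (r5) and (r6) can be written as rules. Quantify universally over the endpoints of the intervals mentioned, and state by a tick formula that they form pairs of the right kind. These endpoints make up the initial universal block, and $v_0,v_1$ are compared with no other ticks. The quantifiers of the tick formula are then moved out behind that block.

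*If a timeline on $(w_0,\infty)$ satisfies $\Gamma$, then $\Psi$ is $\omega$-satisfiable.* For $\xi\in\Delta^\omega$, let $J_\xi$ be the intersection of the $J_\nu$ over the finite prefixes $\nu$ of $\xi$. By (r4) and compactness, the $J_\xi$ are nonempty, pairwise disjoint closed intervals. By (r5), they cover $K$.

Only countably many $J_\xi$ have more than one point, since each of those contains a rational. So there is $E\subseteq\omega$ such that $J_\xi$ is a single point $a_\xi$ for every $\xi\in\Omega_E$. The left endpoints of the intervals defining $J_\xi$ increase strictly to $a_\xi$. Hence $a_\xi\in K$ by (r2).

Interpret the predicates on $\Omega_E$ through the injection $\xi\mapsto a_\xi$. Given a requirement $(H,\beta)$ and $\xi\in\Omega_E$, apply (r6) to $a_\xi$. The witness lies in some $J_{\xi'}$, and $\xi H\xi'$. Since $H$ preserves $\sigma_0$, we have $\xi'\in\Omega_E$, and the witness is $a_{\xi'}$. Thus $\Omega_E$ meets the requirements, and Lemma C.2 (ii) applies.

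*If $\Psi$ is $\omega$-satisfiable, then $\Gamma$ holds in a ranked timeline on $(0,\infty)$ with countably many ticks.* Start with the open interval $O_\varepsilon=(1,2)$. Inside each $O_\nu$, place from left to right:

1. a finite block whose first tick has the word $\nu$;
2. nonempty, pairwise disjoint open intervals $O_{\nu\sigma}$, for $\sigma\in\Delta$, each at most half as long as $O_\nu$;
3. a second finite block whose first tick has the word $\nu$.

Let $B$ consist of the first ticks of these blocks, and $Z$ of their last ticks. Then (r1) and (r4) hold, and $O_{\nu\sigma}\subseteq J_\nu\subseteq O_\nu$.

Let $K_i$ be the union of the $J_\nu$ with $\nu$ of length $i$, and let $K=\bigcap_iK_i$. This gives (r5). Each $K_i$ is closed and contains all but finitely many ticks, which gives (r2). The span of a block placed in $O_\nu$, with $\nu$ of length $i$, misses $K_{i+1}$, which gives (r3).

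Every $J_\xi$ is now a single point, so $K$ is in bijection with $\Delta^\omega$. Transferring the interpretation of Lemma C.2 (i) to $K$ gives (r6).

Now consider the formula $\varphi_\Gamma^z$. If $\Psi$ is $\omega$-satisfiable, then by Lemmas B.3–B.5 this formula is satisfiable over $\mathbb R$, both in an Aleksandrov space and in every $\mathbb R^n$. If it is satisfiable over $\mathbb R$ in any space, then $\Psi$ is $\omega$-satisfiable by Lemmas B.5 (i) and B.2. Lemma C.1 (i) completes the reduction. ❑

**Proof of Corollary 3.3.** The continuum hypothesis holds iff $\mathcal P(\omega)$ has a linear order in which every element has only countably many predecessors. A countable family of subsets of $\omega$ is coded by a single subset, so this is a $\Sigma^2_1$-sentence. Apply the reduction above, whose correctness was proved in ZFC. ❑

**Proof of Corollary 3.4.** The upper bound is in Appendix A. For the lower bound, take $\Gamma$ as above, replace $[\forall]$ with $\mathbf I$ throughout $\varphi_\Gamma$, and read the result as a bimodal formula. It holds at $\langle w_0,x\rangle$ iff $\varphi_\Gamma$ holds at $w_0$ in the subspace of points accessible from $x$. So it suffices to give the model of Lemma B.3 a least point.

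Place the extra point of that model below all the others. The neighbourhoods of the other points are unchanged. The extra point belongs to no rigid variable, so $\varphi_\Gamma$ remains true. ❑

### C.4 Dedekind Complete Flows

**Proof of Theorem 3.5, lower bound.** Order $\Delta$ linearly, and order words of equal length lexicographically. We define a set $\Gamma$ of rules, beginning with two conditions that do not involve $\preceq$.

**(d1)** Every moment is a tick.

**(d2)** Every block contains a zero tick, and every $t\in\mathit{Bl}(s)$ with $t>s$ has an immediate predecessor.

A Dedekind complete timeline satisfying these is ranked. Indeed, an infinite ascending sequence in $\mathit{Bl}(s)$ would have a supremum in $\mathit{Bl}(s)$, later than $s$ and with no immediate predecessor. We may thus use arbitrary tick sentences for the remaining conditions.

**(d3)** The set $B$ is nonempty, and all its ticks have the same nonzero height. If $s<t$ are in $B$, then $\mathit{word}(s)<\mathit{word}(t)$.

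Denote this height by $\kappa$, and put $\Omega=\{\mathit{word}(s)\mid s\in B\}$. Then $\Omega$ is order-isomorphic to $B$.

**(d4)** If $\xi\in\Omega$, $\eta<\kappa$ and $\sigma\in\Delta$, then $\Omega$ contains the result of overwriting $\xi$ with $\sigma$ at all positions from $\eta$ on.

**(d5)** For every tick $t$, the set $\{s\in B\mid s<t\}$, if nonempty, has a least upper bound in $B$.

**(d6)** For each requirement $(H,\beta)$ and each $s\in B$, there is $t\in B$ with $\beta(s,t)$ and $\mathit{word}(s)\,H\,\mathit{word}(t)$.

Suppose that $\varphi_\Gamma$ is satisfiable over a Dedekind complete flow. By Lemma B.2, some Dedekind complete timeline satisfies $\Gamma$.

We first show that every nonempty $X\subseteq B$ has a least upper bound in $B$. By (d4) with $\eta=0$, the set $B$ has a greatest element. So $X$ has a supremum $t$ in the timeline. If $t\in X$, we are done. Otherwise, $X$ has the same upper bounds as $\{s\in B\mid s<t\}$, and (d1) and (d5) apply.

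Next we show that $\Omega=\Delta^\kappa$. Fix $\xi\in\Delta^\kappa$. We prove by induction on $\eta\le\kappa$ that some word of $\Omega$ agrees with $\xi$ below $\eta$. This is trivial for $\eta=0$, and (d4) gives the successor step.

Let $\eta$ be a limit ordinal. For $\zeta<\eta$, let $\xi^-_\zeta$ and $\xi^+_\zeta$ be the results of overwriting $\xi$ from position $\zeta$ on with the least and the greatest letter, respectively. Both are in $\Omega$, by the induction hypothesis and (d4). Let $\xi'$ be the least upper bound in $\Omega$ of all the $\xi^-_\zeta$. All the $\xi^-_\zeta$ are at most $\xi$, and all the $\xi^+_\zeta$ are at least $\xi$. Therefore

$$\xi^-_\zeta\le\xi'\le\xi^+_\zeta\qquad\text{for every }\zeta<\eta.$$

So $\xi'$ agrees with $\xi$ below each $\zeta<\eta$, and hence below $\eta$.

By (d6), $\Delta^\kappa$ meets the requirements. So does $\Omega_\emptyset$, since every $H$ preserves $\sigma_0$. By Lemma C.2 (ii), $\Psi$ is $\kappa$-satisfiable.

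Conversely, let $\Psi$ be $\kappa$-satisfiable. Take as moments the pairs $(\xi,\eta)$ with $\xi\in\Delta^\kappa$ and $\eta\le\kappa$, and put

$$(\xi,\eta)<(\xi',\eta')\quad\text{iff}\quad \xi<\xi',\ \text{ or }\ \xi=\xi'\text{ and }\eta>\eta'.$$

Every subset of $\Delta^\kappa$ has a supremum, constructed letter by letter. Every subset of the reversed ordinal $\kappa+1$ has one too. Their lexicographic product is therefore Dedekind complete, and it remains so after we add a first moment $w_0$.

Let all pairs be ticks, with $Z=\{(\xi,0)\mid\xi\in\Delta^\kappa\}$ and $B=\{(\xi,\kappa)\mid\xi\in\Delta^\kappa\}$. For $\eta<\kappa$, give $(\xi,\eta)$ the letter of $\xi$ at position $\eta$. Then $(\xi,\eta)$ has height $\eta$, and $(\xi,\kappa)$ has the word $\xi$. For $\eta<\kappa$, the immediate predecessor of $(\xi,\eta)$ is $(\xi,\eta+1)$.

This timeline is ranked and satisfies (d1)–(d5). Transferring the interpretation of Lemma C.2 (i) to $B$ gives (d6). By Lemma B.3, $\varphi_\Gamma$ is satisfiable over a Dedekind complete flow. Lemma C.1 (ii) completes the reduction. ❑
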